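\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{u_{\rm av}}
\newcommand{\re}{\mathrm{Re}\,}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\Large\bf Superior Coherent Equilibria in Almost Every}
\smallskip
\centerline{\Large\bf Large Gaussian Two-Action Game}
\bigskip

{\bf Quantum players can outperform classical ones in certain specially chosen games. We show that, among games with many players, two actions each and Gaussian random payoffs, this is the rule. We give one entangling gate, which is independent of the payoffs and contains the classical game exactly. With probability tending to one, the quantized game has a pure equilibrium that is stable against every local quantum operation. For independent standard normal payoffs it pays an average of at least 0.76 per player in the limit. No classical equilibrium exceeds 0.565, even with mixed strategies and with private advice of bounded size fixed before the payoffs are drawn. When a player's own action has little effect on her payoff, the ratio becomes arbitrarily large. The customary GHZ gate offers no such advantage: all its equilibria obey the classical bound, and its pure equilibria pay only the mean.}

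\bigskip

Competing agents often settle on outcomes much worse than those available to them. One motive for studying quantum games \cite{Meyer,EWL} is the hope that they fare better when their decisions are carried by quantum systems. For two maximally entangled players with unrestricted strategies, every move can be undone by a counter-move \cite{comment}. Benjamin and Hayden \cite{BH} discovered that more players change the picture. They found \emph{coherent} equilibria, in which everyone acts unitarily and no local quantum operation is a profitable deviation, and in two games these beat classical play. They also found a game in which quantization gains nothing and another in which it does harm. This leaves a basic question. If the quantum apparatus is built first and the game is chosen afterwards, should the players expect to benefit?

We consider static games of complete information in which each of $N$ players chooses a bit. At the outcome $x\in\{0,1\}^N$, player $i$ receives $u_i(x)$. We write $\bar x$ for the complement of $x$ and $x\oplus e_i$ for $x$ with bit $i$ flipped. The \emph{welfare} $W$ of a strategy profile is the expected value of $\av=\frac1N\sum_iu_i$. The game is drawn at random:
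\begin{equation}
u_i(x)=\sqrt\rho\;\xi_i(x_{-i})+\sqrt{1-\rho}\;\zeta_i(x),\qquad 0\le\rho<1 .\label{ens}
\end{equation}
Here $x_{-i}$ omits bit $i$, and all values of the $\xi_i$ and $\zeta_i$ are independent standard normal variables. For $\rho=0$ all payoffs are independent. For $\rho$ near one, a player's payoff depends mainly on what the others do. The pairs $(u_i(x),u_i(x\oplus e_i))$ belonging to different players, or to different edges $\{x,x\oplus e_i\}$, are independent. Each has the bivariate normal law $\gamma$ with unit variances and correlation $\rho$. A statement holds for \emph{almost every game} if its probability tends to one as $N\to\infty$ with the other parameters fixed. Random play has $W\to0$, and a union bound shows that no outcome pays more than $\sqrt{2\ln2}+o(1)\approx1.177$ on average.

We use the circuit of Refs.~\cite{EWL,BH}. A gate $J$ acts on $\ket{0}^{\otimes N}$, and each player receives one qubit. She may apply any trace-preserving completely positive map to it. Then $J^\dagger$ is applied, and the outcome $x$ is read in the computational basis. We write $X,Y,Z$ for the Pauli operators. The gate must commute with every $X_i$, so that players who use only $I$ and $X$ are playing the classical game. Ref.~\cite{BH} further requires $J$ to prepare a GHZ state, which leads to $J_{\rm GHZ}=(I+iX^{\otimes N})/\sqrt2$. We drop this last requirement.

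Later multi-player studies have largely concerned particular games, such as the Minority Game \cite{Chen}, the Prisoner's Dilemma \cite{FH} and the Volunteer's Dilemma \cite{HK}, often with restricted strategies. The states from which the classical game can be recovered are characterized in Ref.~\cite{OSI}. A recurring objection is that the reported gains can be had by classical correlation, or by a classical change of rules \cite{vEP,Mark}. Advantages over all classical correlation are known in suitably constructed games of incomplete information (see Ref.~\cite{WSW}), which is a different setting. On the classical side, independent random payoffs give an asymptotically Poisson number of pure equilibria, with mean one \cite{RS}. Their limiting welfare was found by Quattropani and Scarsini \cite{QS}. We know of no earlier comparison of quantum and classical equilibria in typical many-player games.

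Two uniform bounds will be used throughout. Let $\langle u,w\rangle=\sum_xu(x)w(x)$, and call a complex function $w(x)=\prod_jw_j(x_j)$ a \emph{product vector}. In almost every game, for all $x$, all $i$ and all product vectors $w$,
\begin{gather}
\sum_ju_j(x)^2\le4N,\qquad \sum_ju_j(x\oplus e_j)^2\le4N,\label{U1}\\
|\langle u_i,w\rangle|\le C\sqrt{N\ln N}\,\|w\|_2,\qquad |\langle \av,w\rangle|\le C\sqrt{\ln N}\,\|w\|_2,\label{U2}
\end{gather}
where $C$ is an absolute constant. The first line follows from $\Pr(\chi^2_m>4m)\le e^{-0.8m}$ and a union bound. The second is the standard net bound for Gaussian tensors \cite{TS}. Take a $1/(2N)$-net of unit vectors for each factor $w_j$. The product net has $e^{O(N\ln N)}$ points, and the supremum is at most twice the maximum over it. The covariance matrices of $u_i$ and $\av$ have norms at most $2$ and $2/N$, so Gaussian tails give (\ref{U2}).

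Is there a gate that helps in a typical game? There is, and it is a simple one. Let $n=2\lfloor N/2\rfloor$. On the first $n$ qubits put
\begin{equation}
R=\Big(\frac{I+iX}{\sqrt2}\Big)^{\otimes n},\qquad J=\tfrac12\big(I+R+R^\dagger-R^2\big).\label{gate}
\end{equation}
If $N$ is odd, the last qubit is left alone. The operator $J$ equals $-1$ where the collective spin $\frac12\sum_{j\le n}X_j$ is $2$ modulo $4$, and $+1$ elsewhere. It is therefore unitary, and it commutes with every $X_i$. It prepares a superposition of two GHZ states, one along the $z$ axis and one along the $y$ axis \cite{cat}.

\medskip
\noindent{\bf Theorem 1.} {\it Fix $0\le\rho<1$ and $\varepsilon>0$. Put
\[
W_q(0)=0.76,\qquad W_q(\rho)=0.64\ \ (0<\rho\le\tfrac12),\qquad W_q(\rho)=1/\sqrt{2\pi}\ \ (\rho>\tfrac12).
\]
With the gate (\ref{gate}), almost every game has a coherent equilibrium with $W\ge W_q(\rho)-\varepsilon$. In it, every player applies a Pauli operator and has a positive expected payoff. It is strict for each of the $n$ entangled players.}
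\medskip

The idea is to count. Classically there are $2^N$ pure profiles, and each is an equilibrium with probability $2^{-N}$, so there is no surplus from which to select a good one. The gate (\ref{gate}) lets each player write one bit in each of its two GHZ components, much as in dense coding \cite{BW}. This gives of order $4^N$ useful profiles. Changing just one of the two bits scrambles the outcome, so the extra freedom costs little stability. At $\rho=0$ each player is content with probability close to $3/8$, and the surplus $(3/2)^N$ can be spent on welfare.

In the following proof, a bar complements only the first $n$ bits. A \emph{word} is a string whose first $n$ bits have even weight and begin with $0$, and whose last bit is $0$ if $N$ is odd. There are $2^{n-2}$ words.

\begin{enumerate}
\item \emph{The profile.} Since $R^2=(-1)^{n/2}X^{\otimes n}$, the operators $\Pi_\pm=(I\pm R^2)/2$ are projectors, and $J=\Pi_+R+\Pi_-$. Also, $J$ is real and symmetric, and it commutes with $Z^{\otimes n}$, which exchanges $R$ and $R^\dagger$.

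Given distinct words $a,b$, let player $j$ apply $X^{a_j}Z^{a_j\oplus b_j}$. Call the tensor product of these operators $P$. It has an even number of $Z$ factors, so it commutes with $\Pi_\pm$, and
\[
JPJ=\Pi_+R^\dagger PR+\Pi_-P .
\]
Conjugation by $R$ fixes $X_j$ and sends $Z_j$ to $iZ_jX_j$. Hence the final state is
\[
v_I=JPJ\ket{0}^{\otimes N}=(\mbox{phase})\,\Pi_+\ket b+\Pi_-\ket a ,
\]
and the outcome is uniform on $\{a,\bar a,b,\bar b\}$. Let $V_i$ be the average of $u_i(x)$ over these four strings, and $V_i'$ the average of $u_i(x\oplus e_i)$.

\item \emph{Pauli deviations.} Fix $i\le n$ and set $v_\sigma=J\sigma_iPJ\ket0^{\otimes N}$ for $\sigma\in\{I,X,Y,Z\}$. Then $v_X=X_iv_I$ and $v_Y=iX_iv_Z$. The operator $P'=Z_iP$ anticommutes with $R^2$, so
\[
JP'J=R^\dagger P'\Pi_-+\Pi_-P'R .
\]
The nonzero entries of $R$ have modulus $2^{-n/2}$, and $\Pi_-$ is an average of two signed permutation matrices. Thus all amplitudes of $v_Z$ and $v_Y$ have modulus at most $2^{1-n/2}$.

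Regard $u_i$ as a diagonal matrix and put $H_{\sigma\sigma'}=\bra{v_\sigma}u_i\ket{v_{\sigma'}}$. Then $H_{II}=V_i$ and $H_{XX}=V_i'$. Because $J$ commutes with $Z^{\otimes n}$, the vectors $v_I,v_Z$ have even parity on the first $n$ bits, while $v_X,v_Y$ have odd parity. The only possible off-diagonal entries are therefore $H_{IZ}$, $H_{XY}$ and their conjugates. Moreover $H_{IZ}$ is real, since $v_I$ and $v_Z$ are real.

Put $\delta=2^{-N/3}$. In almost every game, for all $a,b,i$,
\[
|H_{IZ}|,\ |H_{XY}|,\ |H_{YY}|,\ |H_{ZZ}|\le\delta .
\]
The first two entries are sums of four terms, and (\ref{U1}) bounds them by $8\sqrt N\,2^{-n/2}$. The last two are centred Gaussians of variance at most $8\cdot2^{-n}$, and there are at most $2N4^N$ of these to consider.

\item \emph{General deviations.} Any operation by player $i$ can be written as her prescribed Pauli operator followed by a channel with Kraus operators $A_k=\sum_\sigma c_{k\sigma}\sigma$. Her payoff is then $\sum_{\sigma,\sigma'}\chi_{\sigma\sigma'}H_{\sigma\sigma'}$, where $\chi_{\sigma\sigma'}=\sum_kc_{k\sigma}^*c_{k\sigma'}$ is positive semidefinite. Comparing the coefficients of $I$ and $Z$ in $\sum_kA_k^\dagger A_k=I$ gives
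\[
\sum_\sigma\chi_{\sigma\sigma}=1,\qquad |\re\chi_{IZ}|=|\mathrm{Im}\,\chi_{XY}|\le|\chi_{XY}|\le\tfrac12(\chi_{XX}+\chi_{YY}).
\]
Her gain from deviating is therefore at most
\[
-(1-\chi_{II})\,\big[V_i-\max(V_i',0)-3\delta\big].
\]
Only the identity channel has $\chi_{II}=1$. The unentangled player, if there is one, can only obtain a mixture of $V_i$ and $V_i'$. So the profile is an equilibrium, strict for $i\le n$, provided that
\begin{equation}
V_i>\max(V_i',0)+3\delta\quad\mbox{for all }i.\label{cond}
\end{equation}

\item \emph{Independence.} For a word $a$ define
\[
\alpha_i(a)=\tfrac1{\sqrt2}\big(u_i(a)+u_i(\bar a),\ u_i(a\oplus e_i)+u_i(\bar a\oplus e_i)\big).
\]
For fixed $i$, different words use different edges. Hence all the $\alpha_i(a)$ are independent with law $\gamma$, and $(2V_i,2V_i')=(\alpha_i(a)+\alpha_i(b))/\sqrt2$.

Let $\nu$ be a law for a pair $(g,g')$, with finite mean and with density $F$ relative to $\gamma$. Suppose that $g>\max(g',0)$ almost surely under $\nu$, and that the relative entropy $\mathcal D=\E_\nu\ln F$ is less than $\ln4$. We claim that almost every game has words $a\ne b$ satisfying (\ref{cond}) with $W\ge\frac12\E_\nu g-\varepsilon$. By removing a thin strip and renormalizing, we may assume that $g>\max(g',0)+\kappa$ for a constant $\kappa>0$. This changes $\mathcal D$ and $\E_\nu g$ arbitrarily little.

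\item \emph{Existence.} We use the second-moment argument behind the mutual covering lemma \cite{EGM}. The function $\psi(\alpha,\beta)=F((\alpha+\beta)/\sqrt2)$ is a density relative to $\gamma\otimes\gamma$, with relative entropy $\mathcal D$. Its two marginals have the same density $\psi_1$. Since mutual information is nonnegative, each has relative entropy at most $\mathcal D/2$. Put
\[
\Psi(a,b)=\prod_i\psi(\alpha_i(a),\alpha_i(b)),\qquad\Psi_1(a)=\prod_i\psi_1(\alpha_i(a)).
\]
Fix $\eta>0$ with $\eta<\varepsilon$ and $\mathcal D+2\eta<\ln4$. Call $(a,b)$ \emph{good} if
\[
\Psi(a,b)\le e^{N(\mathcal D+\eta)},\qquad\Psi_1(a),\Psi_1(b)\le e^{N(\mathcal D/2+\eta)},\qquad\frac2N\sum_iV_i\ge\E_\nu g-\eta .
\]
Split the words into two lists of length $M=2^{n-3}$. Let $\mathcal Z$ be the sum of $\Psi(a,b)$ over good pairs with $a$ in the first list and $b$ in the second. The law of large numbers, applied under the density $\Psi$, gives $\E\mathcal Z=(1-o(1))M^2$.

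Terms with no word in common are independent. Each term has second moment at most $e^{N(\mathcal D+\eta)}$. For two terms sharing only the word $a$, integrate out the other two words. Their expected product is then at most
\[
\E\big[\Psi_1(a)^2\,1\{\Psi_1(a)\le e^{N(\mathcal D/2+\eta)}\}\big]\le e^{N(\mathcal D/2+\eta)},
\]
and the same holds for two terms sharing only $b$. Therefore
\[
\mathrm{Var}\,\mathcal Z\le M^2e^{N(\mathcal D+\eta)}+2M^3e^{N(\mathcal D/2+\eta)}=o(M^4).
\]
So $\mathcal Z>0$ in almost every game. A good pair with $\Psi>0$ has $V_i>\max(V_i',0)+\kappa/2$ for every $i$. This implies (\ref{cond}) for large $N$, and the claim follows.

\item \emph{The choice of $\nu$.} Write $\phi,\Phi$ for the standard normal density and distribution function. For $\rho=0$, take $F\propto e^{\lambda g}1\{g>\max(g',0)\}$. The normalizing constant is $e^{\lambda^2/2}h(\lambda)$, where
\[
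h(\lambda)=\int_0^\infty\phi(t-\lambda)\Phi(t)\,dt=\tfrac12\big[\Phi(\lambda)+\Phi(\lambda/\sqrt2)^2\big].
\]
(Both sides equal $3/8$ at zero, and integration by parts shows that their derivatives agree.) Then $\E_\nu g=\lambda+h'/h$ and $\mathcal D=\lambda\E_\nu g-\lambda^2/2-\ln h$. At $\lambda=1.19$ we have $h\approx0.76145$ and $h'\approx0.25664$. This gives $\E_\nu g\approx1.527$ and $\mathcal D\approx1.382<\ln4\approx1.386$.

For general $\rho$, choose a law for $g$ on $(0,\infty)$, and draw $g'$ from $\gamma$ conditioned on $g$ and on $g'<g$. Then $\mathcal D$ is the relative entropy of the law of $g$ plus $\E[-\ln\Phi(kg)]$, where $k=\sqrt{(1-\rho)/(1+\rho)}$. The half-normal law gives $\mathcal D<\ln2+\ln2$ and $\E_\nu g=\sqrt{2/\pi}$. This covers $\rho>\frac12$.

If $\rho\le\frac12$, then $k\ge1/\sqrt3$. Take $g$ normal with mean and variance one, conditioned to be positive. Its mean is $1+\phi(1)/\Phi(1)>1.287$, and its relative entropy is less than $0.961$. Since $-\ln t\le(1-t)\ln4$ on $[\frac12,1]$,
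\[
\E[-\ln\Phi(kg)]\le\ln4\;\E\,\Phi(-g/\sqrt3)\le\ln4\;\frac{\Phi(-1/2)-\frac12\Phi(-1)}{\Phi(1)}<0.378 .
\]
Thus $\mathcal D<1.34$, and Theorem 1 is proved. \hfill$\square$
\end{enumerate}

Could classical correlation do as well? Consider a classical circuit that sends player $i$ one bit $r_i$ and takes one bit $y_i$ back. If it reproduces the classical game when each player either flips or keeps her bit, then its output must be $y\oplus r$. Such a circuit merely gives advice in the sense of Aumann \cite{Aumann}: each player sees a signal and then determines her own action. The decohered circuit of Ref.~\cite{BH} is an example. We allow more. A vector $r\in\{1,\dots,L\}^N$ is drawn from an arbitrary distribution $\mu$, player $i$ sees $r_i$, and she may respond with any mixed action. Like the quantum gate, $\mu$ is fixed before the game is drawn.

\medskip
\noindent{\bf Theorem 2.} {\it Fix $0\le\rho<1$, $L$ and $\varepsilon>0$, and put $W_c(\rho)=\sqrt{(1-\rho)/\pi}$. For any sequence of advice distributions $\mu$ chosen independently of the payoffs, in almost every game every Nash equilibrium with advice has $W\le W_c(\rho)+\varepsilon$.}
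\medskip

We have $W_q(\rho)>W_c(\rho)$ for every $\rho$. As $\rho\to1$ the classical bound tends to zero, while the quantum players keep more than a third of the upper bound $\sqrt{2\ln2}$. The value $W_c(0)\approx0.564$ is the welfare of pure equilibria without advice, when they exist \cite{QS}. So bounded advice of this kind cannot raise the limit at all.

We prove a slightly more general statement, which will also apply to the GHZ gate. From now on a bar complements all $N$ bits. A \emph{sharp play} for $\mu$ is a nonnegative measure $Q$ on pairs $(r,x)$, with $r$-marginal at most $\mu$, that has the following two properties.
\begin{itemize}
\item[(i)] There are functions $f_i:\{1,\dots,L\}\to\{0,1\}$ such that, outside a set of $Q$-measure at most $N^{-1/4}$, the string $x$ is within Hamming distance $\sqrt N$ of $f(r)=(f_i(r_i))_i$ or of its complement.
\item[(ii)] For every player $i$ and signal $s$,
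\[
\sum_{(r,x):\,r_i=s}Q(r,x)\,[u_i(x)-u_i(x\oplus e_i)]\ge-1/N .
\]
\end{itemize}
Both $Q$ and $f$ may depend on the game.

\medskip
\noindent{\bf Lemma.} {\it Under the assumptions of Theorem 2, in almost every game every sharp play satisfies $\sum Q(r,x)\av(x)\le W_c(\rho)+\varepsilon$.}
\medskip

The proof runs as follows. Let $\eta>0$ be small in terms of $\varepsilon,L,\rho$. Put $m=\lceil L/\eta\rceil$, $\tau_0=1$ and $\tau_{j+1}=(\eta^2\tau_j/16L)^2$. Choose a constant $T\ge128/\varepsilon^2$ with $20\sqrt{L/T}\le\eta^2\tau_m/4$.

\begin{enumerate}
\item \emph{Sampling} (compare Ref.~\cite{LMM}). Suppose that the game satisfies (\ref{U1}) and has a sharp play violating the Lemma. For $t=1,\dots,T$, independently draw $r^t$ from $\mu$. Then draw $x^t=x$ with probability $Q(r^t,x)/\mu(r^t)$, leaving $x^t$ blank with the remaining probability. Summing over non-blank samples, define
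\[
U_{is}=\frac1T\sum_{t:\,r^t_i=s}u_i(x^t),\qquad U'_{is}=\frac1T\sum_{t:\,r^t_i=s}u_i(x^t\oplus e_i).
\]
By (\ref{U1}), the variances of the differences $U'_{is}-U_{is}$ sum to at most $16N/T$, and $\frac1N\sum U_{is}$ has variance at most $4/T$. By (ii) and Cauchy--Schwarz, $\E\sum(U'_{is}-U_{is})_+\le4N\sqrt{L/T}+L$. The inequalities of Markov and Chebyshev now show that, with probability at least $\frac12$ for large $N$, every non-blank sample is as described in (i) and
\begin{equation}
\sum_{i,s}U_{is}\ge N(W_c+\varepsilon/2),\qquad\sum_{i,s}(U'_{is}-U_{is})_+\le\eta^2\tau_mN/4 .\label{wit}
\end{equation}
The signals $r^1,\dots,r^T$ are independent of the game. It therefore suffices to fix them arbitrarily and to show, uniformly in that choice, that a game satisfying (\ref{U1}) and admitting such $f,x^1,\dots,x^T$ has probability $o(1)$.

\item \emph{Blocks.} Each non-blank $x^t$ is close to a reference string, either $f(r^t)$ or its complement. Call player $i$ \emph{exceptional} if some sample differs from its reference string at $i$, or if two samples differ only at $i$. There are at most $T\sqrt N+T^2$ such players. By (\ref{U1}) they contribute $o(N)$ to the first sum in (\ref{wit}), and we discard them from both sums.

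A \emph{pattern} records which samples are blank, which reference strings are complemented, which samples coincide, the set of exceptional players, and the bits of the samples at those players. There are $e^{o(N)}$ patterns. Fix one. Call the distinct samples \emph{points}, and let $p_y$ be the fraction of the $T$ samples equal to the point $y$.

For each remaining player $i$, join two points if they occur in samples $t,t'$ with $r_i^t=r_i^{t'}$. Call the connected components her \emph{blocks}. She has at most $L$ blocks. Given the pattern, a single bit determines coordinate $i$ of all points in a block. For a block $B$ of player $i$ put
\[
U_B=\sum_{y\in B}p_yu_i(y),\qquad U_B'=\sum_{y\in B}p_yu_i(y\oplus e_i),\qquad\sigma_B^2=\sum_{y\in B}p_y^2 .
\]
Each block collects the samples for some set of signals, so (\ref{wit}) holds with blocks in place of pairs $(i,s)$, up to the $o(N)$ already discarded. For any fixed assignment of bits consistent with the pattern, the pairs $(U_B,U_B')/\sigma_B$ are independent with law $\gamma$. For each player, $\sum_B\sigma_B\le1$.

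\item \emph{Removing light points.} There are at most $LN$ blocks in all. So for some $j<m$, determined by the pattern, at most $\eta N$ blocks have $\tau_{j+1}\le\sigma_B<\tau_j$. Delete every point with $p_y<\tau_{j+1}$, and mark the resulting quantities with a tilde.

For fixed bits, the differences $U_B-\tilde U_B$ are independent centred Gaussians of variance at most $\tau_{j+1}$. The sum of their squares exceeds $4LN\tau_{j+1}$ with probability at most $e^{-0.8LN}$. The same is true of the primed differences. This survives a union bound over all patterns and all $2^{LN}$ assignments. By Cauchy--Schwarz we may therefore assume that
\[
\sum_B\big(|U_B-\tilde U_B|+|U_B'-\tilde U_B'|\big)\le4LN\sqrt{\tau_{j+1}}=\eta^2\tau_jN/4 .
\]
For small $\eta$ and large $N$ it follows that
\begin{equation}
\sum_B\tilde U_B\ge N(W_c+\varepsilon/4),\qquad\sum_B(\tilde U_B'-\tilde U_B)_+\le\eta^2\tau_jN/2 .\label{trim}
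\end{equation}
A block that remains nonempty has $\sigma_B\ge\tau_{j+1}$. So all but $\eta N$ of these blocks have $\sigma_B\ge\tau_j$, and hence $\tilde\sigma_B^2\ge\tau_j^2-\tau_{j+1}\ge\tau_j^2/4$. By (\ref{trim}), all but $2\eta N$ of the nonempty blocks satisfy
\begin{equation}
\tilde U_B\ge\tilde U_B'-\eta\tilde\sigma_B .\label{obey}
\end{equation}

\item \emph{Counting.} The remaining points are specified by one bit for each nonempty block. Let $\lambda=\varepsilon/4$. Using $2\Phi(t)\le e^{t\sqrt{2/\pi}}$ for $t\ge0$, we find
\begin{align*}
2\,\E\big[e^{\lambda\tilde U_B}1\{(\ref{obey})\}\big]
&=2e^{\lambda^2\tilde\sigma_B^2/2}\,\Phi\Big(\frac{\lambda\tilde\sigma_B(1-\rho)+\eta}{\sqrt{2(1-\rho)}}\Big)\\
&\le\exp\Big(\frac{\lambda^2\tilde\sigma_B^2}2+\lambda\tilde\sigma_BW_c+\frac{\eta}{\sqrt{\pi(1-\rho)}}\Big).
\end{align*}
The factor $2$ here accounts for the block's bit. A block on which (\ref{obey}) is not imposed contributes $2e^{\lambda^2\tilde\sigma_B^2/2}$ instead. The set of such blocks can be chosen in $e^{NO(\eta\ln(1/\eta))}$ ways. Multiply over blocks, sum over patterns, and apply Markov's inequality to the first condition in (\ref{trim}). The total probability is at most
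\[
\exp\big(N\,[\lambda^2/2-\lambda\varepsilon/4+O(\eta\ln(1/\eta))+o(1)]\big),
\]
with constants depending only on $L$ and $\rho$. Since $\lambda^2/2-\lambda\varepsilon/4=-\varepsilon^2/32$, this tends to zero for small $\eta$. \hfill$\square$
\end{enumerate}

Theorem 2 follows quickly. Define the \emph{spread} of a product distribution $q$ to be $\sum_j\min(q_j(0),q_j(1))$. This is the expected distance from its most likely string, and $\|q\|_2^2\le e^{-\mathrm{spread}}$. In an equilibrium with advice, the outcome given $r$ has a product distribution. Discard every $r$ for which its spread exceeds $10\ln N$. By (\ref{U2}), this changes the welfare, and the gain from flipping on any one signal, by $O(N^{-4})$. No such flip is profitable in equilibrium, so what remains satisfies (ii). It satisfies (i) by Markov's inequality, with $f_i(s)$ the more likely action on signal $s$. The Lemma now applies. \hfill$\square$

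\medskip

Was it necessary to change the gate? The GHZ gate succeeds in the examples of Ref.~\cite{BH}, but in the ensemble (\ref{ens}) such success is exceptional.

\medskip
\noindent{\bf Theorem 3.} {\it Fix $0\le\rho<1$ and $\varepsilon>0$. With the gate $J_{\rm GHZ}$, in almost every game every equilibrium has $W\le W_c(\rho)+\varepsilon$, and every coherent equilibrium has $|W|\le\varepsilon$.}
\medskip

Steps 1--3 below prove the first assertion, and steps 4 and 5 the second.

\begin{enumerate}
\item \emph{The outcome distribution.} Let player $j$ apply the channel $\Lambda_j$. For $s\in\{0,1\}$ put
\[
q_s(x)=\prod_j\bra{x_j}\Lambda_j(\ket s\bra s)\ket{x_j},\qquad K(x)=\prod_j\bra{x_j}\Lambda_j(\ket0\bra1)\ket{\bar x_j}.
\]
Cauchy--Schwarz applied to the Kraus operators gives $|K(x)|^2\le q_0(x)q_1(\bar x)$. Expanding the initial state and the measured vector $(\ket x+i\ket{\bar x})/\sqrt2$ produces sixteen terms, and
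\begin{equation}
\Pr(x)=\tfrac14\sum_s[q_s(x)+q_s(\bar x)]+\tfrac12\re[K(x)-K(\bar x)]+\mbox{remainder}.\label{ghz}
\end{equation}
The remainder consists of eight product vectors with bounded coefficients. Their factors are either off-diagonal entries of a qubit density matrix, or diagonal entries of $\Lambda_j(\ket0\bra1)$ or its adjoint. These last operators are traceless and have trace norm at most one. Every factor thus has modulus at most $\frac12$, and each product vector has norm at most $2^{-N/2}$. By (\ref{U2}), the remainder has an exponentially small effect on all payoffs, for every profile.

\item \emph{Suppose that $\|K\|_2<N^{-3}$.} By (\ref{U2}), the $K$ terms affect payoffs by $O(N^{-2})$. Player $i$ may measure her qubit in the computational basis, apply $\Lambda_i$, and then flip if the result was $s$. This sets $K$ to zero, shifts $q_s$ by $e_i$, and leaves $q_{1-s}$ unchanged. Let $\mu$ send the same fair bit $s$ to everyone. Put $Q(s,x)=\frac14[q_s(x)+q_s(\bar x)]$ if $q_s$ has spread at most $10\ln N$, and $Q(s,x)=0$ otherwise. In equilibrium this is a sharp play, and its welfare is $W+o(1)$. The Lemma gives the bound.

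\item \emph{Suppose that $\|K\|_2\ge N^{-3}$.} Draw $x$ from $q_0$ and $x'$ from $q_1$ independently, and let $\theta_j=\Pr(x_j\ne\bar x_j')$. Then $N^{-6}\le\prod_j(1-\theta_j)$, so $\sum_j\theta_j\le6\ln N$. The spread of $q_0$ is at most $\sum_j\theta_j$. Hence both $x$ and $\bar x'$ lie at expected distance at most $12\ln N$ from the most likely string of $q_0$. The projector onto $(\ket x+i\ket{\bar x})/\sqrt2$ is at most $\ket x\bra x+\ket{\bar x}\bra{\bar x}$. Applying this to both the initial state and the measurement gives $\Pr(x)\le\sum_s[q_s(x)+q_s(\bar x)]$. So the outcome distribution itself satisfies (i), with a constant signal. It satisfies (ii) because a final $X_i$ flips bit $i$ of the outcome. The Lemma applies again.

\item \emph{Unitary profiles.} Now put $p=q_0$, so that $q_1(\bar x)=|K(x)|=p(x)$. Write $u_i^\pm(x)=\frac12[u_i(x)\pm u_i(\bar x)]$, and
\[
A_i=\langle u_i^+,p\rangle,\qquad D_i=\langle u_i^-,K\rangle .
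\]
Define $A_i',D_i'$ in the same way from $u_i^\pm(x\oplus e_i)$. By (\ref{ghz}), player $i$ earns $A_i+\re D_i$ up to an exponentially small error. An initial rotation about $Z$ multiplies $K$ by any phase she likes, and a final flip replaces $A_i,D_i$ by $A_i',D_i'$. Up to exponentially small errors, an equilibrium therefore satisfies
\begin{equation}
\re D_i\ge|D_i|,\qquad A_i+|D_i|\ge A_i'+|D_i'| .\label{coh}
\end{equation}
If $\max p<N^{-1/40}$, then $\|p\|_2=\|K\|_2\le N^{-1/80}$, and (\ref{U2}) gives $W=o(1)$. It remains to exclude $\max p\ge N^{-1/40}$. In that case $p$ has spread at most $\ln N$.

Draw $T=\lceil N^{1/10}\rceil$ samples from $p$. Attach to each sample $x$ the phase $K(x)/p(x)$, rounded to a $T$th root of unity, and form the empirical versions of $A_i,A_i',D_i,D_i'$. By (\ref{U1}), their mean-square errors sum over $i$ to $O(N/T)$. With probability tending to one, the list of samples has three properties:
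\begin{itemize}
\item every sample is within distance $\sqrt N$ of the most likely string;
\item that string has frequency at least $\frac12N^{-1/40}$;
\item the empirical quantities satisfy (\ref{coh}) with error $O(N^{-1/30})$ for all but $N^{1-1/40}$ players.
\end{itemize}
So an equilibrium of this kind implies the existence of such a list.

\item \emph{No such list exists.} Including the phases and the set of omitted players, there are $2^{N+o(N)}$ candidates. Fix one, and also omit the at most $T^2$ players $i$ for which two samples differ only at $i$. For any other player, the empirical pairs $(A_i,D_i)$ and $(A_i',D_i')$ are exchangeable, and $(A_i,A_i')$ is independent of $(D_i,D_i')$. The Gaussian variable $A_i-A_i'$, and at least one of $\re D_i$ and $\mathrm{Im}\,D_i$, have standard deviation at least a constant times $N^{-1/40}$. This is much larger than the permitted error.

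The second inequality in (\ref{coh}) thus has probability $\frac12+o(1)$. Reversing the signs of $D_i$ and $D_i'$ preserves both their law and that inequality. The first inequality can hold for both signs only if $|D_i|=O(N^{-1/30})$, which has probability $o(1)$. So the two hold together with probability at most $\frac14+o(1)$, independently for different players. Finally, $2^{N+o(N)}(\frac14+o(1))^{N-o(N)}\to0$. \hfill$\square$
\end{enumerate}

The comparison we have made is between devices that are built without knowledge of the payoffs and that contain the classical game. Theorem 2 does not constrain a mediator who knows the payoffs, or one who may overrule the players. Indeed, a classical referee who received the two-bit label of each Pauli operator, and was allowed to set the outcome, could reproduce the equilibria of Theorem 1. This agrees with the objection of Ref.~\cite{vEP}. But a classical circuit that exchanges one bit each way with each player, and contains the classical game, has no room for such a referee. With one qubit there is room, and the players can profit from it in almost every game of the ensemble.

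To conclude, superior coherent equilibria are typical of large two-action games with Gaussian payoffs, provided that the right entangled state is used. A single superposition of two GHZ states lets the players exceed a bound that holds for all bounded, payoff-independent classical advice, and that also holds for the GHZ gate itself. Our results are asymptotic, and they establish existence without giving the players an efficient way to find or select an equilibrium. It remains open how close a fixed gate can come to the social optimum, and whether the advantage extends to other payoff distributions and to more than two actions.

\end{document}
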